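\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=2.35cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\HH}{\mathcal H}
\newcommand{\E}{\mathbb E}

\title{The Multi-Look Search Game with Arbitrary Costs:\\
A Solution to Within One Inspection\\
and the Threshold for Product-Form Hiding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the multi-look search-cost game with any number $k$ of balls, any
number of boxes and arbitrary positive inspection costs. We give explicit
strategies for both players whose guarantees differ by at most the cost of one
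inspection of the most expensive box. The Hider sets some balls aside in that
box and hides the others by the product-form distribution. The Searcher draws
a random sequence of inspections in advance and skips boxes found empty. The
error bound is best possible for this family of hiding distributions. We also
determine, for every cost vector and up to an absolute additive constant, the
number of balls at which the full product-form distribution stops being
optimal. The threshold is $\sqrt{C/D}$, where $C$ is the sum of the costs and
$D$ is the largest difference of cost-weighted mean costs over all splits into
dearer and cheaper boxes. For $k\le\sqrt{C/D}-49$ we obtain the exact value and
optimal strategies for both players.
\end{abstract}

\section{Introduction}
An adversary who hides several objects has two ways to make the search
expensive. He can concentrate them where each inspection costs most, or he can
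scatter them so that many inspections are wasted. Suppose that $k$ identical
balls lie in $n$ boxes, and that each inspection of a box either removes one
ball or shows that none is left there. We ask how the two incentives balance,
and how to recover all the balls at the least worst-case expected cost.

Lidbetter and Lin~\cite{LL} introduced this game and found its solution when
the costs are equal and when $n=2$. They showed that the product-form
distribution, which weights a placement by the product of the costs of its
balls, equalizes all sensible searches but is not always optimal. With two
boxes, the remedy is to set some balls aside in the more expensive box. They
showed by example that this remedy fails for four boxes, and they left the
Searcher's strategy in the general game as an open problem.
Kleiner~\cite{Kleiner} recently solved the case of two balls and three boxes.
Three nested hiding distributions suffice there, and he asked whether a small
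family also suffices in the next larger cases.

For background on search games see~\cite{AG,review}. Two neighbouring games
have complete solutions: the game with at most one ball in each
box~\cite{L13}, and the multi-look game in which only failed inspections are
charged~\cite{LL}. The latter solution yields an upper bound for our game, but
this bound can exceed the value by order $\sqrt n$ inspections of the most
expensive box (Remark~\ref{rem:example}). General algorithms such as those
of~\cite{HLP} work with the list of all placements, whose length is
$\binom{n+k-1}{k}$.

We prove two theorems, both for all $n$, $k$ and positive costs. The first
solves the game to within one inspection of the most expensive box. It uses
$k+1$ nested hiding distributions and one explicit random search sequence. To
the same accuracy, the value depends on the costs only through their maximum,
their sum and the sum of their squares. The second theorem gives a sufficient
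condition and a necessary condition for the full product-form distribution to
be exactly optimal. For any given costs, these conditions leave fewer than
$100$ values of $k$ undecided. Under the sufficient condition we construct an
optimal search.

Our approach is to account for the boxes that a search never finds empty,
which removes the need to list decision trees. A counting argument with one
extra ball gives the lower bounds. A race between independent random variables
gives the general upper bound. For the exact solution we write the cost vector
as an average of vectors associated with orderings of the boxes, and we
construct a recursive search for each ordering.

\section{Model and a counting reduction}
Every successful search pays for the retrieval of each ball, so policies
differ only in their failed inspections. We first put the payoff in a form
that reflects this.

There are $n\ge2$ boxes with costs $c_1\ge\dots\ge c_n>0$, and $k\ge1$ balls.
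Put $C=\sum_i c_i$, and let $\HH_r$ be the set of vectors in
$\mathbb Z_{\ge0}^n$ with sum $r$. The Hider chooses a placement $x\in\HH_k$.
The Searcher knows $k$ and the costs. She pays $c_i$ for each inspection of
box $i$, observes only whether it yields a ball, and may use all earlier
outcomes. The payoff is the expected total cost of recovering all $k$ balls.
The Hider maximizes it, the Searcher minimizes it, and $V$ denotes the value.

It suffices to consider policies that stop exactly at recovery and never
return to a box after a failure there. All policies below are of this kind.
The \emph{saving} $S(x)$ of a policy is the expected sum of $c_i$ over the
boxes in which no inspection fails. Its expected cost against $x$ is
\begin{equation}\label{eq:cost}
K(x)=c\cdot x+C-S(x).
\end{equation}
Write $c^x=\prod_i c_i^{x_i}$ and $w(A)=\sum_{x\in A}c^x$, and put
\[
T_r=w(\HH_r),\qquad \tau_r=T_{r+1}/T_r .
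\]
The \emph{product-form distribution} on $\HH_r$ gives $x$ probability
$c^x/T_r$. Its expectation is denoted by $\E_r$. For $A\subseteq\HH_k$ let
$A^+=\{x+e_i:x\in A,\ 1\le i\le n\}$, where $e_i$ is the $i$th unit vector.

\begin{proposition}[One extra ball]\label{prop:count}
For every policy and every $A\subseteq\HH_k$,
\[
\sum_{x\in A}c^xS(x)\le w(A^+).
\]
Equality holds for $A=\HH_k$, so that $\E_k[S]=\tau_k$.
\end{proposition}
\begin{proof}
We may assume that the policy is deterministic. Run it against
$z\in\HH_{k+1}$ until it has recovered $k$ balls, and let $\varphi(z)\in\HH_k$
record where they were found. No inspection of box $i$ fails against $x$ if and
only if $\varphi(x+e_i)=x$. Indeed, either statement implies that box $i$ is
inspected exactly $x_i$ times in the run concerned, and then the runs against
$x$ and $x+e_i$ coincide. Hence
$\sum_{x\in A}c^xS(x)=w(\varphi^{-1}(A))$. Finally,
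$\varphi^{-1}(A)\subseteq A^+$ and $\varphi^{-1}(\HH_k)=\HH_{k+1}$.
\end{proof}

Each $z\in\HH_{r+1}$ occurs with total coefficient $r+1$ in
$\sum_{x\in\HH_r}\sum_i(x_i+1)c^{x+e_i}$. Therefore
\begin{equation}\label{eq:euler}
(r+1)\tau_r=C+\E_r[c\cdot x].
\end{equation}
Together with Proposition~\ref{prop:count}, this recovers the equalizing lemma
of~\cite{LL}: every policy has $\E_k[K]=k\tau_k$.

We also need the mean occupancies $a_r(i)=\E_r[x_i]$. The event $x_i\ge j$ has
probability $c_i^jT_{r-j}/T_r$, so
\begin{equation}\label{eq:occ}
a_r(i)=\sum_{j=1}^r\frac{c_i^j}{\tau_{r-1}\cdots\tau_{r-j}}.
\end{equation}
The sequence $\tau_r$ is nonincreasing. This is the standard inequality
$T_r^2\ge T_{r-1}T_{r+1}$; the difference is the Schur polynomial
$s_{(r,r)}(c)$, which has nonnegative coefficients~\cite{Mac}. It follows that
$a_r(i)$ is nondecreasing in $r$. Also $\tau_r>c_1$, because $n\ge2$, and
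\begin{equation}\label{eq:occbound}
a_r(i)\le\frac{c_i}{\tau-c_i}\qquad\text{whenever }c_1<\tau\le\tau_{r-1}.
\end{equation}

\section{Value candidates and main theorems}
We describe the strategies of the two players before stating their guarantees.

For $0\le m\le k$, let $h_m$ put $k-m$ balls in box $1$ and distribute the
other $m$ over all the boxes by the product form. These are the distributions
used for two boxes in~\cite{LL}. Their supports are nested, and $h_k$ is the
full product-form distribution. The corresponding candidates are
\[
L_m=(k-m)c_1+m\tau_m,\qquad L=\max_{0\le m\le k}L_m .
\]

The Searcher's strategy depends on one number $\gamma$. Let
\[
\mu(\tau)=\sum_i\frac{c_i}{\tau-c_i}\qquad(\tau>c_1).
\]
This function decreases from $\infty$ to $0$. Define $\tau^*$ by
$\mu(\tau^*)=k+1$, and put
\[
\gamma=\max\Bigl\{c_1,\ \tau^*-\frac{k}{|\mu'(\tau^*)|}\Bigr\},
\qquad \alpha_i=\gamma-c_i\ge0 .
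\]
Draw independent uniform variables $U_{ij}$ on $(0,1)$, for $i\le n$ and
$j\le k$. Schedule the $j$th inspection of box $i$ at time
\[
\max\{U_{i1},\dots,U_{ij}\}^{1/\alpha_i},
\]
interpreted as $0$ when $\alpha_i=0$. The \emph{weighted sequence} performs
the inspections in order of time, breaks ties lexicographically in $(i,j)$,
and skips boxes already found empty. It makes no other use of the outcomes
before stopping, so it is a normal strategy in the terminology of~\cite{LL}.

\begin{theorem}[Solution to within one inspection]\label{thm:one}
For all $n\ge2$, $k\ge1$ and $c_1\ge\dots\ge c_n>0$,
\[
\boxed{L\le V\le L+c_1.}
\]
The distribution $h_m$ guarantees at least $L_m$, and the weighted sequence
has expected cost at most $L+c_1$ against every placement. The supremum of
$(V-L)/c_1$ over all instances equals $1$.
\end{theorem}

\begin{corollary}[A closed formula]\label{cor:closed}
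Let $Q=\sum_i c_i(c_1-c_i)$. Then $|V-\widehat V|\le c_1$, where
\[
\widehat V=
\begin{cases}
kc_1+\dfrac{kC}{k+1}-\dfrac{(k+1)Q}{C},&(k+1)\sqrt Q\le C,\\[2ex]
kc_1+C-2\sqrt Q,&(k+1)\sqrt Q\ge C.
\end{cases}
\]
\end{corollary}

The second theorem involves a different measure of the dispersion of the
costs. For a nonempty set $I$ of boxes and a vector $\beta$, write
\[
C_I=\sum_{i\in I}c_i,\qquad
\bar\beta_I=\frac1{C_I}\sum_{i\in I}c_i\beta_i,\qquad
\delta_I=\max_{i\in I}c_i-\min_{i\in I}c_i .
\]
In particular, $\bar c_I$ is the cost-weighted mean cost in $I$. Define
\[
D=\max_{1\le l<n}\bigl(\bar c_{\{1,\dots,l\}}-\bar c_{\{l+1,\dots,n\}}\bigr).
\]

\begin{theorem}[Threshold for the full product form]\label{thm:exact}
Let $n\ge2$, $k\ge1$ and $c_1\ge\dots\ge c_n>0$.
\begin{enumerate}
\item[(a)] If $k(k+97)D\le C$, then $h_k$ is optimal and $V=kT_{k+1}/T_k$.
\item[(b)] If $k(k-48)D>C$, then $h_k$ is not optimal and $V>kT_{k+1}/T_k$.
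\end{enumerate}
In particular, if the costs are not all equal and $k^*=\sqrt{C/D}$, then $h_k$
is optimal for every $k\le k^*-49$ and for no $k\ge k^*+48$.
\end{theorem}

\begin{remark}[Costs $n,n-1,\dots,1$]\label{rem:example}
Here $C=n(n+1)/2$, $Q=(n^3-n)/6$ and $D\sim2n/3$. Theorem~\ref{thm:exact}
solves the game exactly up to about $\sqrt{3n/4}$ balls. From about
$\sqrt{3n/2}$ balls onwards, Corollary~\ref{cor:closed} gives
$V=kn+C-2\sqrt Q$ with an error of at most $n$. For comparison, the regret
game has value $C-\tau_k$~\cite{LL}, which gives $V\le kn+C-\tau_k$. For large
$k$ that bound is too high by order $n^{3/2}$.
\end{remark}

Sections~\ref{sec:lower} and~\ref{sec:upper} prove Theorem~\ref{thm:one} and
its corollary. Sections~\ref{sec:exact} and~\ref{sec:fail} prove
Theorem~\ref{thm:exact}.

\section{Hider lower bounds}\label{sec:lower}
The guarantees of the two players will be compared through a single
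minimization problem. Put $d_i=c_1-c_i$ and
\[
\omega(\tau)=\tau+\sum_i\frac{c_id_i}{\tau-c_i},\qquad
\Omega=\min_{\tau\ge\tau^*}\omega(\tau).
\]
By~\eqref{eq:euler}, the candidates can be written as
\begin{equation}\label{eq:Lm}
L_m=kc_1+C-\tau_m-\sum_i d_i\,a_m(i).
\end{equation}

\begin{lemma}\label{lem:lower}
The distribution $h_m$ guarantees at least $L_m$, and $L\ge kc_1+C-\Omega$.
\end{lemma}
\begin{proof}
The distribution $h_m$ is the product form restricted to
$A=\{x\in\HH_k:x_1\ge k-m\}$. We have $w(A)=c_1^{k-m}T_m$ and
$w(A^+)=c_1^{k-m}T_{m+1}$. By Proposition~\ref{prop:count}, the mean saving
against $h_m$ is at most $\tau_m$. Equations~\eqref{eq:cost}
and~\eqref{eq:Lm} give the first claim.

Now let $\tau\ge\tau^*$. By~\eqref{eq:occbound},
$k+1=\sum_i a_{k+1}(i)\le\mu(\tau_k)$, and hence $\tau_k\le\tau^*\le\tau$. The
least $m\ge0$ with $\tau_m\le\tau$ therefore satisfies $m\le k$. Either $m=0$
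or $\tau<\tau_{m-1}$, and in both cases $a_m(i)\le c_i/(\tau-c_i)$ for all
$i$. Thus~\eqref{eq:Lm} gives $L_m\ge kc_1+C-\omega(\tau)$.
\end{proof}

When many boxes share the highest cost, the Hider can improve on every $h_m$
by limiting the number of balls in the cheap boxes directly. The gain can be
almost a whole inspection.

\begin{lemma}\label{lem:sharp}
For every $\varepsilon>0$ there is an instance with $c_1=1$ and
$V-L>1-\varepsilon$.
\end{lemma}
\begin{proof}
We first bound $L$ from above in any instance. For $m\ge1$,
equation~\eqref{eq:occ} gives $a_m(i)\ge c_i/\tau_{m-1}$. By~\eqref{eq:euler}
and the monotonicity of the occupancies, $C\le m\tau_{m-1}\le(m+1)\tau_m$.
Hence
\[
\sum_i d_i\,a_m(i)\ge\frac{Q}{\tau_{m-1}}
\ge\frac Q{\tau_m}-\frac{Q}{(m+1)\tau_m}\ge\frac Q{\tau_m}-\frac QC .
\]
The resulting inequality also holds for $m=0$, since $\tau_0=C$.
By~\eqref{eq:Lm},
\begin{equation}\label{eq:Lupper}
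L\le kc_1+C-2\sqrt Q+Q/C .
\end{equation}

Fix an integer $s\ge2$. Take $N=s^3$ boxes of cost $1$ and $M>s^2$ boxes of
cost $s^2/M$. Let $A$ consist of the placements with at most $s-1$ balls in
the cheap boxes. The product form restricted to $A$ shows that
\[
V\ge k+C-(s-1)-w(A^+)/w(A).
\]
Put $b_j=\binom{M+j-1}{j}(s^2/M)^j$. For $k\ge s$,
\[
w(A)=\sum_{j<s}\binom{N+k-j-1}{N-1}b_j,\qquad
w(A^+)=\sum_{j\le s}\binom{N+k-j}{N-1}b_j .
\]
As $k\to\infty$, the ratio $w(A^+)/w(A)$ tends to $1+b_s/\sum_{j<s}b_j$. Next
let $M\to\infty$, so that $b_j\to s^{2j}/j!$. Keeping only the last two terms
of the denominator bounds the limit by
\[
1+\frac{s^3}{s^2+s-1}\le s+\frac2s .
\]
Moreover $Q\to s^2$ and $Q/C\le1/s$. Comparison with~\eqref{eq:Lupper} gives
$V-L\ge1-3/s-o(1)$ in this iterated limit. Choose $s>3/\varepsilon$.
\end{proof}

\section{Upper bound for arbitrary costs}\label{sec:upper}
The weights $\alpha_i$ are affine in the costs. Consequently one statistic of
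the placement controls both the cost of the retrievals and the probabilities
of failure. This reduces the Hider's reply to a problem in one variable.

\begin{lemma}\label{lem:upper}
The weighted sequence has $K(x)\le kc_1+C-\Omega+c_1$ for every $x\in\HH_k$.
\end{lemma}
\begin{proof}
For $\tau>\gamma$ define
\[
f(\tau)=k\gamma+(\tau-\gamma)(\mu(\tau)-1)
=(k+1)\gamma+C-\tau-\sum_i\frac{c_i\alpha_i}{\tau-c_i}.
\]
We first show that $K(x)\le\sup f$. Put
$G=\sum_i\alpha_ix_i=k\gamma-c\cdot x$.

Suppose that $G>0$. The last ball is recovered at time
$Y=\max\{U_{ij}^{1/\alpha_i}:i\le n,\ j\le x_i\}$, and $\Pr(Y\le u)=u^G$ for
$0\le u\le1$. An inspection of box $i$ can fail only if $x_i<k$ and
$U_{i,x_i+1}^{1/\alpha_i}\le Y$. The two sides of this inequality are
independent, so it has probability $G/(G+\alpha_i)$. This remains true when
$\alpha_i=0$. Therefore
\[
K(x)\le k\gamma-G+\sum_i\frac{c_iG}{G+\alpha_i}=f(\gamma+G).
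\]
If $G=0$, then $\gamma=c_1$ and all the balls lie in boxes of cost $c_1$.
These boxes are searched first. If there are $N$ of them, then
$K(x)\le(k+N)c_1=\lim_{\tau\downarrow c_1}f(\tau)$.

It remains to maximize $f$. Its second expression shows that it is concave.
The definition of $\gamma$ gives $\gamma<\tau^*$ and
\[
f'(\tau^*)=k-(\tau^*-\gamma)|\mu'(\tau^*)|\ge0,
\]
with equality if $\gamma>c_1$. Let
\[
f_1(\tau)=kc_1+(\tau-c_1)(\mu(\tau)-1)=(k+1)c_1+C-\omega(\tau).
\]
If $\gamma=c_1$, then $f=f_1$ and its supremum is attained on
$[\tau^*,\infty)$. If $\gamma>c_1$, then
$\sup f=f(\tau^*)=k\tau^*=f_1(\tau^*)$. In both cases
$\sup f\le(k+1)c_1+C-\Omega$.
\end{proof}

Lemmas~\ref{lem:lower} and~\ref{lem:upper} give
\begin{equation}\label{eq:chain}
kc_1+C-\Omega\le L\le V\le kc_1+C-\Omega+c_1,
\end{equation}
and the weighted sequence guarantees the last bound. With
Lemma~\ref{lem:sharp}, this proves Theorem~\ref{thm:one}.

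\begin{proof}[Proof of Corollary~\ref{cor:closed}]
We have $\widehat V=kc_1+C-\Omega_0$, where $\Omega_0$ is the minimum of
$t+Q/t$ over $t\ge C/(k+1)$. If $\tau\ge\tau^*$, then
$C/\tau\le\mu(\tau)\le k+1$ and $\omega(\tau)\ge\tau+Q/\tau$. Thus
$\Omega\ge\Omega_0$. Conversely, if $t\ge C/(k+1)$, then
$\mu(t+c_1)\le C/t\le k+1$ and $\omega(t+c_1)\le t+c_1+Q/t$. Thus
$\Omega\le\Omega_0+c_1$. Now apply~\eqref{eq:chain}.
\end{proof}

\section{Upper bound in the product-form regime}\label{sec:exact}
To match $h_k$ exactly, the Searcher needs a strategy for which
$S(x)-c\cdot x$ is constant. The vectors $\beta$ for which she can make
$S(x)-\beta\cdot x$ constant form a convex set. Since the number of balls is
fixed, this set is unchanged by adding a constant to all coordinates. We show
that it contains $c$ by decomposing $c$ into simpler vectors.

The case $D=0$ is that of equal costs, solved in~\cite{LL}. Assume from now on
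that $D>0$, and put
\[
\lambda=D/C,\qquad \Delta=c_1-c_n,\qquad
\bar c=\bar c_{\{1,\dots,n\}},\qquad s_l=c_1+\dots+c_l .
\]
The splits $l=1$ and $l=n-1$ give $c_1-\bar c\le D$ and $\bar c-c_n\le D$.
Hence $D\le\Delta\le2D$. For $1\le l<n$,
\begin{equation}\label{eq:partial}
\sum_{i\le l}c_i(c_i-\bar c)
=\frac{s_l(C-s_l)}{C}
\bigl(\bar c_{\{1,\dots,l\}}-\bar c_{\{l+1,\dots,n\}}\bigr)
\le\lambda s_l(C-s_l),
\end{equation}
with equality at any split that attains $D$.

\subsection{Decomposition into orderings}
For an ordering $\sigma$ of the boxes, define
\[
\beta^\sigma_i=\lambda\Bigl(\sum_{j\text{ after }i}c_j
-\sum_{j\text{ before }i}c_j\Bigr).
\]
Up to an affine map, these are the vertices of the single-machine scheduling
polytope~\cite{Queyranne}. The \emph{variation} of $\sigma$ is the sum of the
absolute cost differences between consecutive boxes in $\sigma$. The next
proof is a finite version of the description of monotone extreme points under
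majorization; compare~\cite{KMS}.

\begin{lemma}\label{lem:decomp}
The vector $(c_i-\bar c)_i$ is a convex combination of vectors $\beta^\sigma$
whose orderings have variation at most $3\Delta$.
\end{lemma}
\begin{proof}
By~\eqref{eq:partial}, the vector lies in the subset of the hyperplane
$\sum_ic_i\beta_i=0$ defined by
\[
\beta_l\ge\beta_{l+1},\qquad
\sum_{i\le l}c_i\beta_i\le\lambda s_l(C-s_l)\qquad(1\le l<n).
\]
This set is a polytope, because the partial sums are also nonnegative. It
suffices to decompose its vertices.

The second inequality extends to $l=0$ and $l=n$, where it is an equality. If
it is tight at some $1\le l<n$, comparison with $l-1$ and $l+1$ gives
\begin{equation}\label{eq:tight}
\beta_l\ge\lambda(C-s_{l-1}-s_l)>\lambda(C-s_l-s_{l+1})\ge\beta_{l+1}.
\end{equation}
So at most one of the two inequalities is tight at each $l$. A vertex has at
least $n-1$ tight inequalities, and therefore exactly one at each $l$. The
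tight partial sums thus cut the boxes into blocks $\{p+1,\dots,q\}$, and on
such a block $\beta_i=\lambda(C-s_p-s_q)$.

This vertex is the average of $\beta^\sigma$ for the ordering $1,\dots,n$ and
for the ordering obtained from it by reversing each block. The first has
variation $\Delta$. In the second, each gap $c_i-c_{i+1}$ is traversed at most
three times.
\end{proof}

Small variation lets us remove the boxes one at a time, always from an end of
the ordering, so that the remaining costs stay close together.

\begin{lemma}\label{lem:chain}
Let $\sigma$ have variation at most $3\Delta$. There is a chain of sets
$\{1,\dots,n\}=I_1\supset\dots\supset I_n$ in which each step passes from a
set $I$ to $I'=I\setminus\{p\}$, for some box $p$, and satisfies
\begin{equation}\label{eq:step}
\delta_I\le12\lambda C_{I'},\qquad
|\beta_p-\bar\beta_I|=\lambda C_{I'},\qquad
\max_I\beta-\min_I\beta\le2\lambda C_I,
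\end{equation}
where $\beta=\beta^\sigma$.
\end{lemma}
\begin{proof}
Place each box in $[0,3\Delta]$ at the variation accumulated along $\sigma$ up
to that box. Repeatedly halve the current interval and keep a half whose boxes
have the larger total cost. Remove the boxes of the other half one at a time,
starting from the outer end of the ordering. While the interval has length
$3\Delta2^{-q}$, we have $\delta_I\le3\Delta2^{-q}$ and
$C_{I'}\ge2^{-q-1}C$. Thus
$\delta_I\le6\Delta C_{I'}/C\le12\lambda C_{I'}$. After finitely many halvings
the remaining boxes share one position and have equal costs. Remove all but
one of them in the order $\sigma$.

At every step $I$ is consecutive in $\sigma$ and $p$ is one of its ends. On
$I$, the vector $\beta$ differs by a constant from the vector defined in the
same way using only the boxes of $I$. The latter has cost-weighted mean zero,
takes the value $\pm\lambda C_{I'}$ at $p$, and is bounded in absolute value by
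$\lambda C_I$.
\end{proof}

\subsection{The effect of one additional ball}
The recursive search compares product-form distributions with consecutive
numbers of balls. In this subsection $a_r$ and $\tau_r$ refer to the boxes of a
fixed set $I$. Put
\[
\xi_r(i)=a_r(i)-a_{r-1}(i),\qquad \eta_r=\sum_{i\in I}\xi_r(i)c_i .
\]
Each $\xi_r$ is a probability vector on $I$. We show that it is nearly
proportional to the costs.

\begin{lemma}\label{lem:incr}
Suppose that $3k\delta_I\le C_I$. For $1\le r\le k$ and every vector $\beta$,
\[
\Bigl|\sum_{i\in I}\xi_r(i)\beta_i-\bar\beta_I\Bigr|
\le\frac{2k\delta_I}{C_I-k\delta_I}\,\bigl(\max_I\beta-\min_I\beta\bigr).
\]
\end{lemma}
\begin{proof}
Write $\delta=\delta_I$ and $\rho=2\delta/(C_I-k\delta)$, so that
$k\rho\le1$. It suffices to prove
\begin{equation}\label{eq:xi}
\xi_r(i)\ge\bigl(1-(r-1)\rho\bigr)\,c_i/C_I,
\end{equation}
since $\xi_r$ is then within total variation distance $k\rho$ of
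$(c_i/C_I)_i$. Equality holds in~\eqref{eq:xi} for $r=1$.

Let $r\ge2$, and write $\tau=\tau_{r-1}$ and $\eta=\eta_{r-1}$.
Equation~\eqref{eq:euler} reads $r\tau=C_I+\eta_1+\dots+\eta_{r-1}$. It
implies
\[
\tau-\eta=(r-1)(\tau_{r-2}-\tau_{r-1})\ge0,\qquad
r\tau-(r-2)\eta\ge C_I-k\delta,
\]
where the second relation uses $\eta_j\ge\eta-\delta$. By~\eqref{eq:occ},
$\tau_{r-1}a_r(i)=c_i(1+a_{r-1}(i))$. Subtracting the same identity for $r-1$
gives
\[
\tau\,\xi_r(i)=c_i\,\xi_{r-1}(i)
+(\tau-\eta)\,\frac{\xi_1(i)+\dots+\xi_{r-1}(i)}{r-1}.
\]
The induction hypothesis and $c_i\ge\eta-\delta$ now yield
\begin{align*}
\frac{C_I}{c_i}\,\tau\,\xi_r(i)
&\ge\eta\bigl(1-(r-2)\rho\bigr)-\delta
+(\tau-\eta)\Bigl(1-\frac{(r-2)\rho}2\Bigr)\\
&=\tau\bigl(1-(r-1)\rho\bigr)+\frac\rho2\bigl(r\tau-(r-2)\eta\bigr)-\delta
\ \ge\ \tau\bigl(1-(r-1)\rho\bigr).\qedhere
\end{align*}
\end{proof}

\subsection{The Searcher mixtures}
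We follow the chain of Lemma~\ref{lem:chain} and give each box a random quota
of inspections. Lidbetter and Lin~\cite{LL} used recursive quotas to make the
saving constant. Here we choose their probabilities to make the saving a
prescribed affine function of the placement.

\begin{proposition}[Feasibility of the mixtures]\label{prop:mix}
Suppose that $\lambda k(k+97)\le1$ and that $\sigma$ has variation at most
$3\Delta$. Then some Searcher strategy makes $S(x)-\beta^\sigma\cdot x$
constant on $\HH_k$.
\end{proposition}
\begin{proof}
Put $\beta=\beta^\sigma$ and $\kappa=1/(k(k+1))$. We prove the following
statement by induction on $|I|$, for the sets $I$ in the chain.
\begin{quote}
For $0\le r\le k$ and $r\kappa\le v\le(2k-r)\kappa$, some strategy for $r$
balls in $I$ makes $(r+1)v\,S(x)-\beta\cdot x$ independent of $x$.
\end{quote}
The proposition is the case $I=I_1$, $r=k$, $v=1/(k+1)$. If $|I|=1$ or $r=0$
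there is only one placement, and nothing needs to be proved. For $r=0$ no box
is inspected, so the saving is $C_I$.

Otherwise let $I'=I\setminus\{p\}$ be the next set, and put $t=C_{I'}$ and
$\delta=\delta_I$. The symbols $T_j,\tau_j,a_j,\xi_j$ refer to $I$, and $T'_j$
refers to $I'$. By~\eqref{eq:step}, $k\delta\le12k\lambda t<t/5$.
By~\eqref{eq:euler}, for $0\le j\le r$,
\[
y_j:=(j+1)(\tau_j-c_p)=t+\sum_{i\in I}a_j(i)(c_i-c_p)\ge t-k\delta>0 .
\]
Define $v_0,\dots,v_r$ by requiring that $v_r=v$ and that
\begin{equation}\label{eq:v}
v_jy_j-\sum_{i\in I}a_j(i)(\beta_i-\beta_p)\quad\text{is independent of }j.
\end{equation}
Put $u_j=(j+1)v_j$ and $u_{-1}=0$.

\emph{Nonnegative probabilities.} Consecutive instances of~\eqref{eq:v} give
\[
(v_{j-1}-v_j)\,y_{j-1}
=v_j\sum_{i\in I}\xi_j(i)(c_i-c_p)-\sum_{i\in I}\xi_j(i)(\beta_i-\beta_p).
\]
Suppose that $j\kappa\le v_j\le(2k-j)\kappa$. The first term on the right has
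absolute value at most $2\kappa k\delta$. By Lemma~\ref{lem:incr},
\eqref{eq:step} and $\lambda\le\kappa$, the second has absolute value at most
\[
\lambda t+\frac{2k\delta}{C_I-k\delta}\cdot2\lambda C_I
\le\lambda t+5\kappa k\delta .
\]
The hypothesis on $\lambda$ gives
\[
\lambda t+8\kappa k\delta\le\lambda t(1+96k\kappa)
=\kappa t\cdot\lambda k(k+97)\le\kappa t .
\]
Hence $|v_{j-1}-v_j|\,y_{j-1}\le\kappa(t-k\delta)$, so that
$|v_{j-1}-v_j|\le\kappa$. By downward induction,
$j\kappa\le v_j\le(2k-j)\kappa$ for all $0\le j\le r$. Moreover
$u_{j-1}\le jv_j+j\kappa\le u_j$. Thus $0\le u_0\le\dots\le u_r$, and $u_r>0$.

\emph{The search.} By induction there is a strategy $\pi_j$ for $j$ balls in
$I'$ whose saving $S_j$ makes $u_jS_j(x')-\beta\cdot x'$ constant. Draw
$J\in\{0,\dots,r\}$ with $\Pr(J\le j)=u_j/u_r$. Inspect box $p$ until it has
yielded $r-J$ balls or an inspection fails. After a failure, the number $j$ of
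balls in $I'$ is known, and we run $\pi_j$. Otherwise we run $\pi_J$ on $I'$.
If $I'$ holds fewer than $J$ balls, this run continues until every box of $I'$
has been found empty, and we then take the remaining balls from $p$.

\emph{The saving.} Let $x$ have $r-j$ balls in $p$ and restriction $x'$ to
$I'$. No inspection of $p$ fails exactly when $J\ge j$. The saving in $I'$ is
$S_j(x')$ when $J\le j$, and zero otherwise. Hence
\[
u_rS(x)=c_p(u_r-u_{j-1})+u_jS_j(x').
\]
It follows that $F(x)=u_rS(x)-\beta\cdot x$ depends only on $j$.

Fix $0\le q\le r$, and average over the placements with $j\le q$ using product
weights. This distribution puts $r-q$ balls in $p$ and distributes $q$ balls
over $I$ by the product form. By Proposition~\ref{prop:count}, the
product-form mean of $S_j$ is $T'_{j+1}/T'_j$. So the mean of $u_rS$ is
\[
\frac1{T_q}\sum_{j=0}^q c_p^{\,q-j}
\bigl[c_p(u_r-u_{j-1})T'_j+u_jT'_{j+1}\bigr]
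=c_pu_r+\frac{u_qT'_{q+1}}{T_q}=c_pu_r+v_qy_q .
\]
The first equality holds by telescoping, and the second uses
$T'_{q+1}=T_{q+1}-c_pT_q$. The mean of $\beta\cdot x$ is
$r\beta_p+\sum_ia_q(i)(\beta_i-\beta_p)$. By~\eqref{eq:v}, the mean of $F$ is
the same for every $q$. Taking $q=0,1,\dots,r$ in turn shows that $F$ is
constant.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}(a)]
Mix the strategies of Proposition~\ref{prop:mix} with the coefficients of
Lemma~\ref{lem:decomp}. Then $S(x)-c\cdot x$ is constant, and so is $K(x)$
by~\eqref{eq:cost}. The constant equals $\E_k[K]=k\tau_k$, which $h_k$
guarantees. Both strategies are therefore optimal.
\end{proof}

\section{Failure of the product form above the threshold}\label{sec:fail}
An optimal distribution of full support forces an optimal search to cost the
same at every placement. We show that, above the threshold, the placements
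confined to the cheaper boxes cannot be made expensive enough.

\begin{proof}[Proof of Theorem~\ref{thm:exact}(b)]
Suppose that $h_k$ is optimal, so that $V=k\tau_k$. We show that
$k(k-48)D\le C$, and may assume $k>48$ and $D>0$. An optimal Searcher strategy
has $K(x)=V$ for every $x$.

Consider a split $B=\{1,\dots,l\}$, $I=\{l+1,\dots,n\}$, and use a superscript
$I$ for quantities defined by the boxes of $I$. Against placements confined to
$I$, all inspections in $B$ fail, and together they cost at most $C_B$.
Deleting them leaves a strategy for the game on $I$. Averaging under the
product form on $I$ gives
\begin{equation}\label{eq:corner}
k\tau_k\le C_B+k\tau^I_k .
\end{equation}

We begin with a rough bound. For $I=\{n\}$, inequality~\eqref{eq:corner} says
that $V\le C+(k-1)c_n$. On the other hand, \eqref{eq:euler} gives
\[
V\ge L_m\ge(k-m)c_1+C-\frac{C}{m+1}+(m-1)c_n .
\]
Thus $(k-m)(m+1)\Delta\le C$. Taking $m=\lfloor k/2\rfloor$ yields
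$\lambda\le\Delta/C\le4/k^2$.

Now choose a split that attains $D$. By~\eqref{eq:partial}
and~\eqref{eq:tight},
\[
c_{l+1}-\bar c\le\lambda(C-2s_l)=\lambda(2C_I-C).
\]
Since $\bar c-c_n\le D=\lambda C$, we obtain $\delta_I\le2\lambda C_I\le2D$.
In particular $k\delta_I/C_I\le8/k<1/3$. Put
$\eta=\max_{1\le r\le k}\eta^I_r$. Lemma~\ref{lem:incr}, applied with
$\beta=c$, gives
\begin{equation}\label{eq:eta}
\eta\le\bar c_I+\frac{24}k\,\delta_I\le\bar c_I+\frac{48D}{k}.
\end{equation}

Under $h_k$, condition on the contents of $B$. If $B$ holds $j$ balls, the
other $k-j$ have the product-form distribution on $I$. Their mean retrieval
cost is at least $\E^I_k[c\cdot x]-j\eta$. Therefore
\[
\E_k[c\cdot x]-\E^I_k[c\cdot x]
\ge\sum_{i\in B}a_k(i)(c_i-\eta)
\ge\frac{kC_B}{C}\,(\bar c_B-\eta).
\]
The last step is Chebyshev's sum inequality with weights $c_i/C$. It applies
because two sequences are nonincreasing in $i$: the sequence $a_k(i)/c_i$,
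by~\eqref{eq:occ}, and the sequence $(c_i-\eta)\mathbf 1_{i\in B}$, since
$\eta\le c_{l+1}$.

By~\eqref{eq:euler}, inequality~\eqref{eq:corner} is equivalent to
$k\bigl(\E_k[c\cdot x]-\E^I_k[c\cdot x]\bigr)\le C_B$. Combining this with the
preceding display and~\eqref{eq:eta}, we conclude that
\[
C\ge k^2(\bar c_B-\eta)\ge k^2D\Bigl(1-\frac{48}k\Bigr)=k(k-48)D.\qedhere
\]
\end{proof}

The last assertion of Theorem~\ref{thm:exact} follows from
$k(k+97)\le(k+49)^2$ and, for $k>48$, from $k(k-48)>(k-48)^2$.

\section{Discussion and conclusions}
The two theorems describe how the game changes with the number of balls. With
few balls, scattering is the stronger incentive, and the full product form is
exactly optimal. For unequal costs this regime ends within a bounded distance
of $\sqrt{C/D}$. Once $k+1\ge C/\sqrt Q$, the value stays within $c_1$ of
$kc_1+C-2\sqrt Q$. The Searcher then pays almost as if every ball were in the
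most expensive box and every box were found empty, and $2\sqrt Q$ measures
what she can avoid.

Theorem~\ref{thm:one} also bounds the worth of more elaborate play. Lidbetter
and Lin conjectured that an optimal hiding distribution is a product form
restricted to some set of placements. We do not address the exact statement,
but the best of $k+1$ nested restrictions always loses at most one inspection.
This gives an approximate answer, in every dimension, to Kleiner's question
about small families. Likewise, the Searcher gains at most one inspection by
adapting her search beyond skipping empty boxes.

We have not determined the exact value above the threshold.
Lemma~\ref{lem:sharp} shows that a uniformly smaller error requires hiding
distributions other than the $h_m$. The constants $97$ and $48$ have not been
optimized, and it would be interesting to know whether the necessary
conditions~\eqref{eq:corner} are also sufficient. Another question is whether
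weighted sequences give comparable guarantees when an inspection may overlook
a ball.

\paragraph{Attribution of the random race.}
Selecting an item with probability proportional to its weight by comparing
independent variables $U^{1/\alpha}$, as in Lemma~\ref{lem:upper}, is the
classical random-utility representation of Luce's choice rule;
see~\cite{Yellott}.

\end{document}
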